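# Universal lower bounds and sharp superefficiency for least squares in LTI state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of a linear time-invariant (LTI) system is biased, so it need not obey the Cramér–Rao bound. We ask how far below that bound it can go.

For the averaged bound studied by Djehiche and Mazhar, the answer is a universal constant. This holds for every $d\times d$ dynamics matrix, every nonsingular Gaussian noise covariance and every sample size $N>d$. In particular, the factor $d^2$ that their bound loses on the unit circle can always be restored.

For individual coefficients the answer is different. At the root-$N$ scale, least squares can beat the Cramér–Rao bound by any factor smaller than $d-1$, and never by more than $d-1$. A gain of this order also occurs at finite $N$, even for the total mean square risk.

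The proofs use a reduction to one scalar input, a Hardy inequality for the diagonal sums of a matrix, and a bound on how much noise the unstable modes can absorb.

## 1. Introduction

### 1.1. Statement of the problem

We observe $x_1,\dots,x_N\in\mathbb R^d$, generated by
$$x_{t+1}=Ax_t+B\varepsilon_t,\qquad x_0=0. \tag{1.1}$$
Here $A$ is any real $d\times d$ matrix, $B$ is invertible, and $(\varepsilon_t)_{t\ge0}$ are independent $\mathcal N(0,I_d)$ vectors. Put $n=N-1$ and
$$X=[x_1,\dots,x_n],\qquad \Xi=[\varepsilon_1,\dots,\varepsilon_n],\qquad \Sigma=XX^*,$$
$$\Psi=\mathbb E\,\Sigma=\sum_{k=1}^{n}(N-k)A^{k-1}BB^*(A^*)^{k-1}.$$
The error of the least squares estimator is
$$D=\hat A_{\rm LS}-A=B\,\Xi X^*\Sigma^{-1}.$$
As in [6], write $\mathcal E(\hat A,A)=\mathbb E(\hat A-A)(\hat A-A)^*$ and $\mathcal E_2=\operatorname{tr}\mathcal E$.

The Cramér–Rao bound for a coefficient $\langle F,A\rangle=\operatorname{tr}(F^*A)$ is
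$$\mathrm{CR}_N(F)=\operatorname{tr}(F^*BB^*F\,\Psi^{-1}). \tag{1.2}$$
An estimator obeying it for all $F$ would satisfy
$$\mathcal E(\hat A,A)\ \ge\ \operatorname{tr}(\Psi^{-1})\,BB^*\ \ge\ \frac{d^2}{\operatorname{tr}\Psi}\,BB^*. \tag{1.3}$$
We call the last expression the *averaged bound*. Our question is by what factor least squares can fall below (1.2) and (1.3).

### 1.2. Discussion of the related literature

- The closest work is that of Djehiche and Mazhar [6]. They observed that the correlation between $D$ and the score is governed by the expectation of the self-normalized matrix
$$S=\Xi X^*\Sigma^{-1}X\Xi^*.$$
Their Theorem 2.3 states the averaged bound multiplied by $(1-\epsilon)^2/(1+C\Delta)^2$, where $\Delta$ controls the deviation of $\Sigma$ from $\Psi$. This is sharp in its constant when $\Delta$ is small. At $A=B=I_d$, however, $\Delta\ge d$ and the factor $d^2$ cancels. They suggest that this loss is a real feature of systems with eigenvalues on the unit circle.

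- The lower bounds of [14], [8] and [6, Section 4] concern the worst case over a class or a neighbourhood. They do not bound the risk of a given estimator at a given matrix. In the other direction, Zhou and Tu [15] prove $\mathcal E_2(\hat A_{\rm LS},A)\lesssim\operatorname{tr}(BB^*)\operatorname{tr}(\Psi^{-1})$ for stable $A$ and long trajectories.

- If the design is independent of the noise, then $\mathbb ES=dI_d$, and the analogue of (1.3) follows from convexity (see [9]). For adapted designs, [1] bounds self-normalized sums from above, and [5] constructs designs on which they are large. We need a lower bound valid for every system.

- Anderson [2] and Chan and Wei [4] give classical limit theory for explosive and unit roots. Nielsen [10] and Phillips and Magdalinos [12] show that least squares is inconsistent when an unstable eigenvalue has geometric multiplicity above one; see also [13]. They trace this to a stationary regressor that depends on future noise. We use their decomposition, and Proposition 4.1 is a variant of their limit theory. What is new in Sections 3 and 4 is the resulting superefficiency and its exact maximal size.

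### 1.3. Main contribution

We answer three questions.

- *Does the averaged bound hold when the sample covariance does not concentrate?* Yes. Theorem 2.2 gives, for all $A$, $B$ and $N>d$,
$$\mathbb ES\ge\frac d{23}I_d,\qquad \mathcal E(\hat A_{\rm LS},A)\ge\frac1{529}\,\frac{d^2}{\operatorname{tr}\Psi}\,BB^*.$$
- *Do (1.2) and the first bound in (1.3) hold up to a universal constant?* No. By Proposition 3.1 they can fail by a factor of order $d$.
- *How large can the gain be?* At the root-$N$ scale its supremum is exactly $d-1$. Theorem 4.1 shows that, for $d\ge2$ and all $A,B,F$,
$$\liminf_{N\to\infty}N\,\mathbb E\langle F,D\rangle^2\ \ge\ \frac1{d-1}\lim_{N\to\infty}N\,\mathrm{CR}_N(F),$$
and that no larger constant is valid.

The first two results are non asymptotic. The third is a statement for fixed $(A,B)$. We do not determine the largest coefficientwise gain at finite $N$, or for coefficients with $\mathrm{CR}_N(F)=o(1/N)$.

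Sections 2 to 4 treat the questions in order. Appendices A and B prove the two probabilistic propositions, and Appendix C contains two deterministic lemmas.

### Frequently used notation

- Symmetric matrices are compared in the Löwner order, and $M^*$ is the transpose of $M$.
- $|\cdot|$ is the Euclidean or Frobenius norm. The operator and nuclear norms are $|\cdot|_{S_\infty}$ and $|\cdot|_{S_1}$.
- An eigenvalue is *stable*, *limit stable* or *unstable* if its modulus is $<1$, $=1$ or $>1$.
- In Appendices B and C, the constants in $\lesssim$, $\simeq$ and $O_P$ may depend on $(A,B)$, but not on $N$.

## 2. Universal Cramér–Rao lower bound

We first check that the quantities above are well defined.

**Lemma 2.1.** *For $N\ge d+1$, $\Sigma$ is almost surely invertible. For $N\ge d+3$, $\mathbb E|D|^2<\infty$. For a unit vector $u$, the vector $X\Xi^*u$ has covariance $\Psi$. The Fisher information in the direction $H$ is $\operatorname{tr}(H^*(BB^*)^{-1}H\Psi)$, which gives (1.2).*

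*Proof.* The matrix $X$ is an invertible linear image of $(\varepsilon_0,\dots,\varepsilon_{n-1})$. Its density is therefore at most a constant times that of a matrix with i.i.d. centred Gaussian entries. For such a matrix, each $1/(\Sigma^{-1})_{ii}$ is a multiple of a $\chi^2_{N-d}$ variable. This gives invertibility, and $\mathbb E(\operatorname{tr}\Sigma^{-1})^{5/4}<\infty$ when $N\ge d+3$. Now apply Hölder's inequality to $|D|^2\le|B|^2|\Xi|^2\operatorname{tr}\Sigma^{-1}$.

The last two claims hold because $\sum_t x_t\langle\varepsilon_t,u\rangle$ and the score $\sum_t\langle B^{-1}Hx_t,\varepsilon_t\rangle$ are sums of martingale differences. ∎

**Theorem 2.2.** *For every $A$, every invertible $B$ and every $N\ge d+1$,*
$$\mathbb ES\ge\frac d{23}\,I_d. \tag{2.1}$$
*Consequently, for every positive definite matrix $\Omega$,*
$$\mathbb E\,D\Omega D^*\ge\frac{d^2}{529\,\operatorname{tr}(\Omega^{-1}\Psi)}\,BB^*. \tag{2.2}$$

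The choice $\Omega=I_d$ gives the averaged bound. The choice $\Omega=\Psi$ gives the prediction error bound $\mathbb E\,D\Psi D^*\ge(d/529)BB^*$. For orthogonal $A$ and any $B$, we obtain
$$\mathcal E_2(\hat A_{\rm LS},A)\ge\frac{2d^2}{529\,N(N-1)},$$
whereas [6, Proposition 3.1] gives at most order $N^{-2}$. The dependence on $d$ cannot be improved in general: at $A=0$, $B=I_d$, it matches the upper bound of [15].

The proof conditions on all but one coordinate of the noise, and normalizes $\Sigma$ by its conditional mean instead of $\Psi$. What remains is a system with one scalar input. For such systems the following moment bound, proved in Appendix A, replaces concentration.

**Proposition 2.1.** *Let $\eta_0,\dots,\eta_n$ be independent $\mathcal N(0,1)$ variables, and let $m_t,g_k\in\mathbb R^d$ be deterministic. Set*
$$x_t=m_t+\sum_{k=1}^t g_k\eta_{t-k},\qquad X=[x_1,\dots,x_n],\qquad \zeta=\sum_{t=1}^n\eta_tx_t .$$
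*If $\mathbb EXX^*=I_d$, then $\mathbb E|\zeta|^2=d$ and $\mathbb E|X^*\zeta|^2\le23\,d$.*

*Proof of Theorem 2.2.* Fix a unit vector $u$, put $\eta_t=\langle u,\varepsilon_t\rangle$, and condition on all the vectors $(I_d-uu^*)\varepsilon_t$. The states then have the form in Proposition 2.1, with $g_k=A^{k-1}Bu$.

The conditional mean $\Psi_u$ of $\Sigma$ is almost surely invertible, because $\Sigma$ is. Replacing $X$ by $\Psi_u^{-1/2}X$ preserves this form and leaves $S$ unchanged. After the replacement, $u^*Su=\zeta^*\Sigma^{-1}\zeta$. With all expectations conditional, Cauchy–Schwarz gives
$$d^2=(\mathbb E|\zeta|^2)^2\le\mathbb E(\zeta^*\Sigma^{-1}\zeta)\;\mathbb E(\zeta^*\Sigma\zeta)\le23\,d\;\mathbb E(u^*Su).$$
Removing the conditioning proves (2.1).

The step to (2.2) is the argument of [6] with a weight. Return to the original $X$ and let $w=(B^*)^{-1}u$. Then $u^*Su=\langle D^*w,X\Xi^*u\rangle$, so Lemma 2.1 gives
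$$(d/23)^2\le\mathbb E(w^*D\Omega D^*w)\,\operatorname{tr}(\Omega^{-1}\Psi).$$
This holds for every $w$ with $w^*BB^*w=1$, which is (2.2). ∎

**Remark 1.** Time invariance is essential. Take $n=d+1$, let $x_1,\dots,x_d$ be the standard basis, and let $x_{d+1}=\kappa(\eta_1,\dots,\eta_d)^*$. These regressors are affine in the past noise. The kernel of $X$ is spanned by $(-\kappa\eta_1,\dots,-\kappa\eta_d,1)$. Hence $\zeta^*\Sigma^{-1}\zeta\to\eta_{d+1}^2$ as $\kappa\to\infty$, and by dominated convergence its mean tends to $1$ in every dimension.

## 3. Specific bounds for a repeated unstable eigenvalue

We now show that $d^2/\operatorname{tr}\Psi$ cannot be replaced by $\operatorname{tr}(\Psi^{-1})$ in the averaged bound of Theorem 2.2.

**Proposition 3.1.** *Let $d\ge2$, $N\ge d+3$, $\lambda>1$ and $A=\operatorname{diag}(\lambda I_{d-1},0)$. Put*
$$\theta=\frac{(N-1)^2}{(N-d)(N-d-2)}\left(\frac1{d-1}+\frac2{\lambda^2}\right).$$

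*(a) If $B=I_d$ and $i<d$, the Cramér–Rao bound for $A_{id}$ is $1/n$, while $\mathbb ED_{id}^2\le\theta/n$.*

*(b) If $B=\operatorname{diag}(\beta I_{d-1},1)$, then*
$$\lim_{\beta\to\infty}\frac{\mathcal E_2(\hat A_{\rm LS},A)}{\operatorname{tr}(BB^*)\operatorname{tr}(\Psi^{-1})}\le\theta .$$

For example, $\theta<0.6$ when $d=3$, $\lambda=10$ and $N=50$. Least squares for $A_{id}$ with all other entries *known* has risk $1/(n-2)$. So estimating the other entries, some of them inconsistently, improves the estimate of this one.

*Proof.* (a) Here $\Psi$ is diagonal with $\Psi_{dd}=n$, which gives the Cramér–Rao bound. Put $m=d-1$ and $k=N-d$. Let $\xi_t$ and $x_t'$ be the first $m$ coordinates of $\varepsilon_t$ and $x_t$. Let $\Pi$ be the projector of rank $k$ onto the orthogonal complement of the first $m$ rows of $X$.

The last row $h$ of $X$ is standard Gaussian and independent of $(\xi_t)$. With $\Xi_i$ the $i$-th row of $\Xi$, the partial regression formula reads
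$$D_{id}=\langle\Pi\,\Xi_i,\Pi h\rangle/|\Pi h|^2 .$$
A standard Gaussian $g\in\mathbb R^k$ satisfies $\mathbb E(gg^*/|g|^4)=I_k/(k(k-2))$. By symmetry among the first $m$ coordinates,
$$\mathbb ED_{id}^2=\frac{\mathbb E\,\mathrm{RSS}}{m\,k(k-2)},\qquad \mathrm{RSS}=\sum_{j\le m}|\Pi\,\Xi_j|^2=\min_H\sum_{t=1}^n|\xi_t-Hx'_t|^2. \tag{3.1}$$

Define $y_t=\sum_{j\ge0}\lambda^{-j-1}\xi_{t+j}$ and $z=y_0$, so that $x'_t=\lambda^tz-y_t$. If $P$ is the projector onto $z^\perp$, then $Px'_t=-Py_t$. Choosing $H=-(\lambda-\lambda^{-1})P$ gives
$$\mathrm{RSS}\le\sum_{t=1}^n|(I_m-P)\xi_t|^2+\sum_{t=1}^n|\xi_t-(\lambda-\lambda^{-1})y_t|^2 .$$

Each vector in the second sum has covariance $\lambda^{-2}I_m$. For the first sum, let $\bar z=\sqrt{\lambda^2-1}\,z$, which is standard Gaussian. Write
$$\xi_t=\rho_t\bar z+\sqrt{1-\rho_t^2}\;\xi_t',\qquad \rho_t=\sqrt{\lambda^2-1}\,\lambda^{-t-1},$$
with $\xi_t'$ standard Gaussian and independent of $z$. Then $\mathbb E|(I_m-P)\xi_t|^2\le1+m\rho_t^2$, and $\sum_{t\ge1}\rho_t^2=\lambda^{-2}$. Therefore $\mathbb E\,\mathrm{RSS}\le n(1+2m\lambda^{-2})$, and (3.1) proves (a).

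(b) Since $B$ commutes with $A$, the error is $BDB^{-1}$, with $D$ as in (a). By Lemma 2.1, its mean square norm is $\beta^2\sum_{i<d}\mathbb ED_{id}^2+O(1)$. The denominator is $m\beta^2/n+O(1)$. ∎

## 4. The limit of superefficiency: the factor $d-1$

In the example, the unstable coordinates absorb almost all of their noise, except along one random direction. We show that no system does better at the root-$N$ scale. Let $d_{\rm u}$ be the number of unstable eigenvalues of $A$, counted with algebraic multiplicity.

**Theorem 4.1.** *For all $A$, $F$ and invertible $B$, the limit $\mathrm{CR}_\infty(F)=\lim_N N\,\mathrm{CR}_N(F)$ exists, and*
$$\liminf_{N\to\infty}N\,\mathbb E\langle F,D\rangle^2\ge\frac{\mathrm{CR}_\infty(F)}{\max(d_{\rm u},1)}. \tag{4.1}$$
*If every unstable eigenvalue has geometric multiplicity one, the denominator can be replaced by $1$. For $d\ge2$,*
$$\sup_{A,B,F:\ \mathrm{CR}_\infty(F)>0}\ \limsup_{N\to\infty}\frac{\mathrm{CR}_N(F)}{\mathbb E\langle F,D\rangle^2}=d-1. \tag{4.2}$$

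A change of state coordinates sends $(A,B,F)$ to $(TAT^{-1},TB,(T^*)^{-1}FT^*)$. It preserves both $\langle F,D\rangle$ and $\mathrm{CR}_N(F)$. We may therefore assume
$$A=\operatorname{diag}(A_{\rm s},A_{\rm ls},A_{\rm u}),$$
with real stable, limit stable and unstable blocks. Split $x_t$ and the rows of $B$ accordingly, omitting empty blocks. Define
$$\Gamma_{\rm s}=\sum_{j\ge0}A_{\rm s}^jB_{\rm s}B_{\rm s}^*(A_{\rm s}^*)^j,\qquad y_t=\sum_{j\ge0}A_{\rm u}^{-j-1}B_{\rm u}\varepsilon_{t+j},\qquad z=y_0 .$$
Then $x_t^{\rm u}=A_{\rm u}^tz-y_t$. Put $L=A_{\rm u}^{-1}B_{\rm u}$ and $\Gamma_{\rm u}=\mathbb Ezz^*$, so that $\Gamma_{\rm u}\ge LL^*>0$.

The space $\mathcal K=\operatorname{span}\{A_{\rm u}^jz:j\ge0\}$ has almost surely constant dimension. Let the columns of $W$ be a measurably chosen orthonormal basis of $\mathcal K^\perp$, and set
$$Q=W(W^*\Gamma_{\rm u}W)^{-1}W^*,\qquad V=I_d-L^*QL,\qquad D_\infty=B\,[\,0,\ 0,\ -L^*Q\,].$$
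If $\mathcal K^\perp=\{0\}$, take $Q=0$. The following limit law is proved in Appendix B.

**Proposition 4.1.** *Let $\mathcal G$ be a $d\times d$ standard Gaussian matrix independent of $z$. Then, in distribution,*
$$\sqrt N\,(D-D_\infty)\longrightarrow B\,V^{1/2}\,\mathcal G\,\operatorname{diag}(\Gamma_{\rm s}^{-1},0,Q)^{1/2}.$$

Thus $V$ is the covariance of the noise that least squares fails to absorb. It can be nearly singular, but its mean is bounded below.

**Lemma 4.2.** *If $d_{\rm u}\ge1$, then $\mathbb EV\ge I_d/d_{\rm u}$.*

*Proof.* The vector $\bar z=\Gamma_{\rm u}^{-1/2}z$ is standard Gaussian in $\mathbb R^{d_{\rm u}}$. The matrix $\Gamma_{\rm u}^{1/2}Q\Gamma_{\rm u}^{1/2}$ is an orthogonal projector, and it annihilates $\bar z$ because $W^*z=0$. It is therefore at most $I-\bar z\bar z^*/|\bar z|^2$.

Taking expectations gives $\mathbb EQ\le(1-1/d_{\rm u})\Gamma_{\rm u}^{-1}$. Finally, $LL^*\le\Gamma_{\rm u}$ implies $L^*\Gamma_{\rm u}^{-1}L\le I_d$. ∎

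*Proof of Theorem 4.1.* By Lemma C.2, $N\Psi^{-1}\to J=\operatorname{diag}(\Gamma_{\rm s}^{-1},0,0)$. Hence $\mathrm{CR}_\infty(F)=\operatorname{tr}(F^*BB^*FJ)$.

Proposition 4.1 gives $D\to D_\infty$ in probability. If $\langle F,D_\infty\rangle\ne0$ with positive probability, the left side of (4.1) is infinite. Otherwise, Proposition 4.1 and Fatou's lemma give
$$\liminf_N N\,\mathbb E\langle F,D\rangle^2\ge\mathbb E\operatorname{tr}\big(F^*BVB^*F\operatorname{diag}(\Gamma_{\rm s}^{-1},0,Q)\big)\ge\operatorname{tr}\big(F^*B(\mathbb EV)B^*FJ\big).$$
Lemma 4.2 now yields (4.1); when $d_{\rm u}=0$ we simply have $V=I_d$.

If all unstable eigenvalues have geometric multiplicity one, then $A_{\rm u}$ has a cyclic vector. Almost every $z$ is then cyclic, so again $V=I_d$.

If $\mathrm{CR}_\infty(F)>0$, the stable block is nonempty and $d_{\rm u}\le d-1$. This proves the upper bound in (4.2). The lower bound follows from Proposition 3.1(a), letting $N\to\infty$ and then $\lambda\to\infty$. ∎

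**Remark 2.** The gain is not special to the example. Suppose some unstable eigenvalue has geometric multiplicity above one. Then $W^*L\ne0$, so $\mathbb EV\le I_d$ and $\mathbb EV\ne I_d$. For every nonzero $v$ in the stable subspace, the limit law of $\sqrt N\,Dv$ is centred with covariance $(v^*Jv)\,B(\mathbb EV)B^*$. Its trace is strictly below that of the Cramér–Rao value $(v^*Jv)BB^*$. As in classical examples of superefficiency, these matrices form a Lebesgue null set.

## Appendix A: Proof of the main probabilistic inequality

*Proof of Proposition 2.1.* The terms $\eta_tx_t$ are martingale differences, so $\mathbb E|\zeta|^2=\mathbb E|X|^2=d$.

Write $X=M+Y$ with $M=[m_1,\dots,m_n]$. Let $G$ be the $d\times n$ matrix whose $j$-th column is $\sqrt j\,g_{N-j}$. Then $\mathbb EYY^*=GG^*$, so $MM^*+GG^*=I_d$. Consequently
$$\begin{pmatrix}P&C\\C^*&R\end{pmatrix}:=\begin{pmatrix}M^*M&M^*G\\G^*M&G^*G\end{pmatrix}$$
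is an orthogonal projector of rank $d$. In particular $C^*C=R-R^2$, and $C$ has rank at most $d$. Thus
$$|P|^2+2|C|^2+|R|^2=d,\qquad |C|_{S_\infty}\le\tfrac12,\qquad |C|_{S_1}\le\tfrac d2. \tag{A.1}$$
Entries with an index outside $\{1,\dots,n\}$ are read as zero.

Let $H=X^*X$ and $\partial_s=\partial/\partial\eta_s$. Since $x_s$ does not depend on $\eta_s$, we have $X^*\zeta=\delta+b$, where
$$\delta_t=\sum_{s=1}^n(\eta_s-\partial_s)H_{st},\qquad b_t=\sum_{s=1}^n\partial_sH_{st}=\sum_{s=1}^{t-1}\langle x_s,g_{t-s}\rangle .$$

**The term $\delta$.** Every polynomial vector field $f$ of a standard Gaussian vector satisfies
$$\mathbb E\Big(\sum_s(\eta_s-\partial_s)f_s\Big)^2\le\mathbb E|f|^2+\mathbb E|\nabla f|^2=\sum_k(k+1)\,\mathbb E|f^{(k)}|^2,$$
where $f^{(k)}$ is its Hermite component of degree $k$ [11, Section 1.3]. We apply this to each column of $H$. With $K=\mathbb EY^*Y$, the components are
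$$H^{(0)}=P+K,\qquad H^{(1)}=M^*Y+Y^*M,\qquad H^{(2)}=Y^*Y-K .$$

For degree zero, time invariance gives, for $a\ge1$ and $h\ge0$,
$$K_{N-a,\,N-a-h}=\sum_{j\ge a}\frac{R_{j,j+h}}{\sqrt{j(j+h)}} .$$
The dual Hardy inequality states that $\sum_a(\sum_{j\ge a}|c_j|/j)^2\le4\sum_jc_j^2$ [7, Chapter IX]. Applied to each diagonal, it gives $|K|\le2|R|$.

For degree one, $\mathbb E|M^*Y|^2=|C|^2$, so $\mathbb E|H^{(1)}|^2\le4|C|^2$.

For degree two, write the $t$-th column of $Y$ as $T_t\eta$. A Gaussian quadratic form satisfies $\operatorname{Var}(\eta^*T\eta)\le2|T|^2$. Since $\sum_tT_tT_t^*=GG^*$,
$$\mathbb E|H^{(2)}|^2\le2\sum_{s,t}|T_s^*T_t|^2=2\operatorname{tr}\big((GG^*)^2\big)=2|R|^2 .$$

Using $(|P|+2|R|)^2\le5|P|^2+5|R|^2$ and (A.1), we obtain
$$\mathbb E|\delta|^2\le(|P|+2|R|)^2+8|C|^2+6|R|^2\le11\,d. \tag{A.2}$$

**The term $b$.** Its mean is
$$\mathbb Eb_{N-a}=\sum_s\frac{C_{s,s+a}}{\sqrt{s+a}} .$$
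Lemma C.1 and (A.1) give $|\mathbb Eb|^2\le4|C|_{S_1}|C|_{S_\infty}\le d$.

Its fluctuation is $b_t-\mathbb Eb_t=\sum_{l=2}^tc_l\,\eta_{t-l}$, where
$$c_l=\sum_{\substack{k+k'=l\\ k,k'\ge1}}\langle g_k,g_{k'}\rangle=\sum_{k+k'=l}\frac{R_{N-k,N-k'}}{\sqrt{(N-k)(N-k')}} .$$
There are fewer than $N$ terms, and $(N-k)(N-k')\ge N(N-l)$. By Cauchy–Schwarz,
$$\mathbb E|b-\mathbb Eb|^2=\sum_{l=2}^n(N-l)c_l^2\le|R|^2\le d .$$

Hence $\mathbb E|b|^2\le2d$. Together with (A.2), this gives
$$\mathbb E|X^*\zeta|^2\le(\sqrt{11}+\sqrt2)^2d<23\,d .\qquad\blacksquare$$

## Appendix B: Proof of the limit law

*Proof of Proposition 4.1.* Put $e_t=\varepsilon_t-L^*Qy_t$. Sans-serif letters denote matrices with columns indexed by $t=1,\dots,n$; for example, $\mathsf e=[e_1,\dots,e_n]$. Since $W^*x_t^{\rm u}=-W^*y_t$,
$$D-D_\infty=B\,\mathsf eX^*\Sigma^{-1}. \tag{B.1}$$

Let the columns of $U$ be an orthonormal basis of $\mathcal K$, and put $Z=U^*[A_{\rm u}z,\dots,A_{\rm u}^nz]$. Let $\Psi_{\rm ls}$ be the middle diagonal block of $\Psi$. We change the regressors invertibly to $(r_t,q_t)$, where
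$$r_t=\begin{pmatrix}x_t^{\rm s}\\W^*x_t^{\rm u}\end{pmatrix}=\begin{pmatrix}x_t^{\rm s}\\-W^*y_t\end{pmatrix},\qquad q_t=\begin{pmatrix}q'_t\\q''_t\end{pmatrix}=\begin{pmatrix}\Psi_{\rm ls}^{-1/2}x_t^{\rm ls}\\(ZZ^*)^{-1/2}U^*x_t^{\rm u}\end{pmatrix}.$$

Let $w_t=(\varepsilon_t,x_t^{\rm s},y_t)$. Up to a geometrically decaying initial term, this is a stationary Gaussian moving average with geometrically decaying coefficients. Both $e_t$ and $r_t$ are linear in $w_t$, with bounded coefficients that depend only on $W$. The first two steps prove
$$(\mathsf q\mathsf q^*)^{-1}=O_P(1),\qquad \mathsf q\mathsf w^*=O_P(1). \tag{B.2}$$

**Step 1: the limit stable part.** Let $p$ be its dimension, and let $\Gamma^{\rm ls}_k$ be the covariance of $x_k^{\rm ls}$. Lemma C.2 gives $\Psi_{\rm ls}\simeq N\Gamma_N^{\rm ls}\gtrsim N^2I_p$. Hence $\mathbb E|q_t'|^2\lesssim1/N$.

Set $k=\lfloor n/(2p)\rfloor$. Take times $0=t_0<t_1<\dots<t_p\le n$ with all gaps at least $k$. The vectors
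$$\nu_j=x^{\rm ls}_{t_j}-A_{\rm ls}^{t_j-t_{j-1}}x^{\rm ls}_{t_{j-1}}$$
are independent centred Gaussians with covariance at least $\Gamma_k^{\rm ls}$.

Expand $\det[x^{\rm ls}_{t_1},\dots,x^{\rm ls}_{t_p}]$ multilinearly in the $\nu_j$. Every term other than $\det[\nu_1,\dots,\nu_p]$ omits some $\nu_j$, and so is orthogonal to that term. Thus
$$\mathbb E\det[x^{\rm ls}_{t_1},\dots,x^{\rm ls}_{t_p}]^2\ge\mathbb E\det[\nu_1,\dots,\nu_p]^2\ge p!\,\det\Gamma_k^{\rm ls}.$$
There are $\gtrsim N^p$ such choices of times. The Cauchy–Binet formula and Lemma C.2 therefore give $\mathbb E\det(\mathsf q'\mathsf q'^*)\gtrsim1$.

By the Carbery–Wright inequality [3], a nonzero polynomial $f$ of degree at most $\ell$ in Gaussian variables satisfies
$$\mathbb P(|f|\le\epsilon\,\mathbb E|f|)\le C_\ell\,\epsilon^{1/\ell},$$
whatever the number of variables. So $1/\det(\mathsf q'\mathsf q'^*)=O_P(1)$. Since $\mathbb E|\mathsf q'|^2=p$, it follows that $(\mathsf q'\mathsf q'^*)^{-1}=O_P(1)$.

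The covariances $\mathbb Ex_t^{\rm ls}w_t^*$ are bounded, so $\mathbb E\,\mathsf q'\mathsf w^*=O(1)$. Each entry of $\mathsf q'\mathsf w^*$ has the form $\langle T_1\varepsilon,T_2\varepsilon\rangle$, where $\varepsilon$ is the whole noise sequence, $|T_1|=1$ and $|T_2|_{S_\infty}\lesssim1$. Its variance is at most $2|T_1^*T_2|^2\lesssim1$. Hence $\mathsf q'\mathsf w^*=O_P(1)$.

**Step 2: the unstable part.** Choose $\rho>1$ smaller than the modulus of every unstable eigenvalue. The last $\dim\mathcal K$ columns of $Z$ show that its least singular value is at least $c(z)\rho^n$, with $c(z)>0$. Hence
$$\mathsf q''=\mathsf o+O_P(\sqrt N\rho^{-n}),\qquad \mathsf o=(ZZ^*)^{-1/2}Z .$$

The rows of $\mathsf o$ are orthonormal. They satisfy the linear recurrence given by the characteristic polynomial of $A_{\rm u}$. Solving it backwards from time $n$ gives the deterministic bound $|o_t|\lesssim\rho^{t-n}$. It follows that
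$$\mathsf q''\mathsf q''^*=I+o_P(1),\qquad \mathsf q''\mathsf w^*=O_P(1),\qquad \mathsf q''\mathsf q'^*=O_P(N^{-1/2}).$$
With Step 1, this proves (B.2).

**Step 3: the stationary part.** Let $\Lambda$ be the stationary covariance of $w_t$. By approximation with finitely dependent sequences,
$$\Theta_N=N^{-1/2}\sum_{t=1}^n(w_tw_t^*-\Lambda)$$
converges in distribution, and in second moments, to a centred Gaussian matrix $\Theta$. Any fixed finite set of noise vectors affects $\Theta_N$ by $o_P(1)$. The convergence is therefore joint with $(z,W)$, and $\Theta$ is independent of $z$.

Since $x_t^{\rm s}$ and $y_t$ are independent, we obtain, in probability,
$$N^{-1}\mathsf r\mathsf r^*\to\Lambda_W:=\operatorname{diag}(\Gamma_{\rm s},W^*\Gamma_{\rm u}W).$$

Now freeze $W$ at a deterministic value whose range is $A_{\rm u}^*$-invariant, as $\mathcal K^\perp$ always is. This invariance and the identity $y_t=A_{\rm u}^tz-x_t^{\rm u}$ give
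$$\mathcal F_t:=\sigma(W^*z,\varepsilon_0,\dots,\varepsilon_{t-1})=\sigma(W^*y_t,\varepsilon_0,\dots,\varepsilon_{t-1}).$$
The vector $e_t$ is the Gaussian residual of $\varepsilon_t$ given $W^*y_t$, and it involves only $\varepsilon_t,\varepsilon_{t+1},\dots$. So it has covariance $V$, is independent of $\mathcal F_t$, and is $\mathcal F_{t+1}$-measurable.

As $r_t$ is $\mathcal F_t$-measurable, the matrices $e_tr_t^*$ are martingale differences. Therefore $N^{-1/2}\mathsf e\mathsf r^*$ is a linear function of $\Theta_N$ with no constant term, and its limit has the law of $V^{1/2}\mathcal G'\Lambda_W^{1/2}$, with $\mathcal G'$ standard Gaussian. Because $\Theta$ is independent of $z$, the same limit holds for the random $W$, with $\mathcal G'$ independent of $z$.

**Step 4: conclusion.** Regress $\mathsf e$ on $(N^{-1/2}\mathsf r,\mathsf q)$. By (B.2), the off-diagonal block of the Gram matrix is $O_P(N^{-1/2})$, and $\mathsf e\mathsf q^*=O_P(1)$. The coefficient of $N^{-1/2}\mathsf r$ thus converges in distribution to $V^{1/2}\mathcal G'\Lambda_W^{-1/2}$, while the coefficient of $\mathsf q$ is $O_P(1)$.

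The matrix mapping $x_t$ to $q_t$ is $O_P(1/N)$, so the second coefficient contributes $O_P(1/N)$ to (B.1). Writing the first in the original coordinates turns the column covariance $\Lambda_W^{-1}$ into $\operatorname{diag}(\Gamma_{\rm s}^{-1},0,Q)$. ∎

## Appendix C: Technical results

Applying Cauchy–Schwarz to each diagonal in the next lemma would cost a factor $\log n$. Using both Schatten norms avoids it.

**Lemma C.1.** *Every real $n\times n$ matrix $C$ satisfies*
$$\sum_{a\in\mathbb Z}\Bigg(\sum_{j-s=a}\frac{C_{sj}}{\sqrt{\max(s,j)}}\Bigg)^2\le4\,|C|_{S_1}|C|_{S_\infty}.$$

*Proof.* For $h\ge0$, put $\psi_h(s)=(s(s-h))^{-1/2}$ if $s>h$, and $\psi_h(s)=0$ otherwise. Let $\alpha_0=1$ and $\alpha_h=2$ for $h\ge1$. Expand the squares, pairing each entry with the entries that precede it on its diagonal. Since $\psi_h$ decreases on $s>h$, the left side equals $\langle C,T\rangle$, where
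$$T_{sj}=\sum_{h\ge0}\alpha_h\min\{\psi_h(s),\psi_h(j)\}\,C_{s-h,j-h}.$$
It suffices to show that $|T|_{S_\infty}\le4|C|_{S_\infty}$.

For $v\in\mathbb R^n$ and $r>0$, define $v^{h,r}_s=v_{s+h}\mathbf 1\{\psi_h(s+h)>r\}$, with $v$ extended by zeros. Then
$$v^*Tw=\sum_h\alpha_h\int_0^\infty(v^{h,r})^*C\,w^{h,r}\,dr .$$
Moreover $\sum_h\psi_h(s)=s^{-1/2}\sum_{i\le s}i^{-1/2}\le2$, so
$$\sum_h\alpha_h\int_0^\infty|v^{h,r}|^2\,dr=\sum_sv_s^2\sum_h\alpha_h\psi_h(s)\le4|v|^2 .$$
Cauchy–Schwarz now gives $|v^*Tw|\le4|C|_{S_\infty}|v||w|$. ∎

**Lemma C.2.** *In the coordinates of Section 4:*

*(a) $N\Psi^{-1}\to\operatorname{diag}(\Gamma_{\rm s}^{-1},0,0)$.*

*(b) For large $k$, the covariance $\Gamma_k^{\rm ls}$ of $x_k^{\rm ls}$ satisfies $\Gamma^{\rm ls}_k\gtrsim kI$, and $\Gamma^{\rm ls}_{\ell k}\lesssim\Gamma^{\rm ls}_k$ for each fixed integer $\ell$.*

*Proof.* (a) The matrices $\Gamma_k=\mathbb Ex_kx_k^*$ increase with $k$, so their inverses decrease to a limit $J$. Since $(N-k)\Gamma_k\le\Psi\le N\Gamma_N$, we have $N\Psi^{-1}\to J$.

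The functions $w\mapsto2v^*w-w^*\Gamma_kw$ decrease with $k$ and have compact superlevel sets. The limit and the supremum may therefore be exchanged:
$$v^*Jv=\sup_w\Big(2v^*w-\sum_{j\ge0}|B^*(A^*)^jw|^2\Big).$$
The series is finite exactly when $w$ is supported on the stable block. This identifies $J$.

(b) Write $B_{\rm ls}^*(A_{\rm ls}^*)^tw=\sum_{\lambda,j}c_{\lambda j}(w)\,t^j\lambda^t$, a finite sum with $|\lambda|=1$. The linear map $w\mapsto(c_{\lambda j}(w))$ is injective, because $B_{\rm ls}$ has full row rank.

The Gram matrix of the sequences $(k^{-j-1/2}t^j\lambda^t)_{0\le t<k}$ converges to a block diagonal matrix whose blocks are positive definite Hilbert matrices. So, for large $k$ and uniformly in $w$,
$$w^*\Gamma_k^{\rm ls}w\simeq\sum_{\lambda,j}|c_{\lambda j}(w)|^2k^{2j+1}.$$
Both claims follow. ∎
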